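\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}
\title{The value of queue-length information\\ in M/G/$\infty$ polling systems and networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ queues that are visited by groups of infinitely many servers. Arrivals are Poisson, and service times are positive, generally distributed, and resampled after an interruption. The controller may watch all queues, end a visit at any moment, and know all future arrival times, but not the service times. We prove that if such a policy keeps a mean number $L$ of customers in the system, then a policy that never looks at the customers achieves a mean number $L'$ with
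$\sqrt{L'}\leqslant\sqrt{L}+C\sqrt{N}$.
The constant $C$ is absolute: it does not depend on the load, the service-time distributions, the switch-over times or any restrictions on the schedule. In this generality the order $\sqrt N$ is best possible. For networks with Markovian routing and policies without look-ahead, we obtain the error term $2\sqrt{Nh}$ for exponential service times, and $4\sqrt{Nh}$ for gated visits and locally bounded failure rates, where $h$ measures the length of the routes. Finally, we show that resampling is essential. Suppose that interrupted services are repeated with the same length, and that one group of servers, with positive deterministic switch-over times, attends at least two queues. Then some policy without look-ahead has a finite mean sojourn time if and only if $\e[B^2]<\infty$ for every service time $B$, whereas a policy that ignores the customers can achieve this if and only if $\int_0^\infty\sqrt{\p[B>v]}\d v<\infty$ for every $B$.
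\end{abstract}

\section{Introduction}\label{s:intro}
In a polling system, service capacity is moved around a number of queues. The designer of such a system has to decide whether this movement should respond to the state of the queues or follow a plan drawn up in advance. At a road junction, this is the choice between vehicle-actuated and fixed-time signals. We refer to Boon, van der Mei and Winands~\cite{boon} for a survey of the applications.

For a single server, both options have a long history. Browne and Yechiali~\cite{browne} derived index rules that choose each tour from the current queue lengths. Boxma, Levy and Weststrate~\cite{boxma} studied how often each queue should appear in a fixed polling table, and Bertsimas and Xu~\cite{bertsimas} gave lower bounds for static and for dynamic policies. Even when the route is fixed, the length of a visit usually depends on the queue length, as it does under the exhaustive and gated disciplines.

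Vlasiou and Yechiali~\cite{vy}, motivated by road traffic, replaced the single server by a group of infinitely many servers. In their model the visit times are independent of the customers, and an interrupted service is resampled at the next visit. They found that the Hamiltonian tour that maximises the expected number of departures in a cycle does not depend on the queue lengths, and they concluded that information about the queues does not help in this system. Their result concerns the order of the visits within one cycle, with the visit times given. Their numerical results show that the mean sojourn time depends strongly on the visit times, but they did not minimise it. This leaves open whether information is still of little use when the objective is the mean sojourn time and the controller also decides \emph{how long} each visit lasts.

In this paper, we answer that question. Let $L^*$ be the smallest mean number of customers attainable with information, and $L^\circ$ the smallest attainable without it. Our main result implies that
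\begin{equation}\label{eq:intro}
L^*\leqslant L^\circ\leqslant\bigl(\sqrt{L^*}+C\sqrt N\,\bigr)^2
\end{equation}
for an absolute constant $C$. Thus, once a typical queue holds many customers, the relative gain from information is at most of the order of one over the square root of that number. No moment of the service times needs to be finite, the switch-over times are arbitrary, and the informed controller may know all future arrival times. The underlying inequality holds for every policy, every queue and every finite horizon.

Since vehicles pass through more than one junction, we also treat networks. There we prove a bound of the same form with an explicit constant, for policies without look-ahead, when either the service times are exponential or the visits are gated and the failure rates are locally bounded. We then show that the infinite number of servers does not by itself explain \eqref{eq:intro}. If an interrupted customer has to repeat the \emph{same} service time, there are two-queue systems with $L^*<\infty$ and $L^\circ=\infty$ at all arrival rates, and we determine exactly for which distributions this happens.

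The closest earlier results that we know of are either structural or asymptotic. Xia et al.~\cite{xia} proved the optimality of serving the longest queue in symmetric systems with batch service. Hu, Dong and Perry~\cite{hu} obtained asymptotically optimal policies for single-server polling systems with large switch-over times from a fluid control problem. In mean-field control, deterministic approximations are justified over finite horizons by Gast, Gaujal and Le Boudec~\cite{gast}, and discounted costs are treated by Motte and Pham~\cite{motte}. For long-run averages in weakly coupled systems, rates of convergence are known under mixing or non-degeneracy conditions; see Hong et al.~\cite{hong} and the references there. The constants in such bounds depend on the model, whereas the constant in \eqref{eq:intro} does not. Our way of removing information, which is to run the informed policy on simulated data, is familiar from adaptivity gaps in stochastic probing; see Gupta, Nagarajan and Singla~\cite{gupta}.

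The paper is arranged as follows. Section~\ref{s:model} describes the model. In Section~\ref{s:value} we state the main theorem and derive its consequences for periodic timetables, and in Section~\ref{s:proof} we prove it. Section~\ref{s:example} shows that the order of the error term is correct. Networks are the subject of Section~\ref{s:networks}, and repeated service times that of Section~\ref{s:repeat}.

\section{Model description and notation}\label{s:model}
There are $N$ queues, all empty at time $0$. Customers arrive at queue $i$ in a Poisson stream of rate $\lambda_i>0$, and the streams are independent. The generic service time at queue $i$ is $B_i$, of which we assume only that $0<B_i<\infty$.

A \emph{schedule} specifies for each queue a sequence of disjoint visits $(a_k,b_k]$, finitely many in any bounded interval. We call $a_k$ a polling instant. During a visit, all customers in the queue are served simultaneously. Every customer $j$ of queue $i$ carries independent copies $B_{j,0},B_{j,1},\ldots$ of $B_i$. A customer who arrives during a visit starts service at once and needs time $B_{j,0}$. A customer who is present at $a_k$ needs time $B_{j,k}$ from that moment. The customer leaves if this time elapses by the end of the visit, and otherwise waits for the next visit.

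All other randomness, such as switch-over times, externally imposed visit times and the controller's own random numbers, is collected in the \emph{environment}. The environment, the arrivals and the service times are independent. A \emph{policy} is a rule under which all $a_k$ and $b_k$ are stopping times for the following information: the environment, all arrival times (past and future), and the departures up to the present. A policy is \emph{blind} if its schedule depends on the environment only.

A given system comes with restrictions that determine which policies are \emph{admissible}. We allow any restrictions that refer only to the schedule and the environment and that leave the controller free to randomise. For example, there may be one group of servers or several. Switch-over times may be random, sequence-dependent and unknown in advance. Visit times may be prescribed, as in~\cite{vy}, or bounded, and the servers may be required to make Hamiltonian tours.

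Let $Q_i(t)$ be the number of customers in queue $i$. For a policy $\pi$, put
\[
L_i^T(\pi)=\frac1T\int_0^T\e[Q_i(t)]\d t,\qquad
L^T(\pi)=\sum_{i=1}^N L_i^T(\pi),\qquad
L(\pi)=\limsup_{T\to\infty}L^T(\pi).
\]
In accordance with Little's law, we call $L(\pi)/\sum_i\lambda_i$ the mean sojourn time. We write $L^*$ for the infimum of $L(\pi)$ over admissible policies and $L^\circ$ for the infimum over admissible blind policies.

The \emph{twin} $\pi^\circ$ of a policy $\pi$ simulates an independent copy of all arrivals and service times. It applies $\pi$ to these imaginary customers in the real environment, and moves the real servers accordingly. The twin is blind. The joint law of the schedule and the environment is the same under $\pi$ and $\pi^\circ$, so the twin of an admissible policy is admissible.

Throughout, $C$ denotes an absolute constant whose value may change from line to line, and $z_+=\max(z,0)$.

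\subsection*{The fluid content}
Fix a queue and drop its index. Let
\[
q(v)=\p[B>v],\qquad m(v)=\int_0^v q(u)\d u .
\]
For a given schedule and $s\leqslant t$, define
\[
K(s,t)=\prod_k q\bigl(\text{length of }(a_k,b_k]\cap(s,t]\bigr).
\]
If the schedule were fixed in advance, this would be the probability that a customer who arrives at $s$ is present at $t$. It is nondecreasing in $s$. With $s_1,s_2,\ldots$ the arrival times, set
\[
x(t)=\lambda\int_0^tK(s,t)\d s,\qquad y(t)=\sum_{s_j\leqslant t}K(s_j,t).
\]
Between visits, $x$ grows at rate $\lambda$ and $y-Q$ is constant. During a visit that starts at $a$,
\begin{equation}\label{eq:fluid}
x(a+v)=q(v)x(a)+\lambda m(v).
\end{equation}
Under a blind policy the schedule is independent of the customers, so $\e[Q(t)]=\e[x(t)]$. Since $x$ depends on the schedule only,
\begin{equation}\label{eq:twin}
\e_{\pi^\circ}[Q(t)]=\e_\pi[x(t)].
\end{equation}
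To compare $\pi$ with its twin, it is therefore enough to compare $Q$ with $x$ under $\pi$.

\section{The value of information}\label{s:value}
An informed controller can visit a queue when it is unusually long, and leave it just after an unusually large number of departures. The following theorem bounds everything that can be gained in such ways.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every system of Section~\ref{s:model}, every policy $\pi$, every queue $i$ and every $T>0$,
\[
\sqrt{L_i^T(\pi^\circ)}\leqslant\sqrt{L_i^T(\pi)}+C .
\]
Consequently, $\sqrt{L^\circ}\leqslant\sqrt{L^*}+C\sqrt N$.
\end{theorem}

The second statement follows from the first by the triangle inequality in $\mathbb R^N$. The same argument covers holding costs $c_i$, with $N$ replaced by $\sum_ic_i$. We have made no attempt to optimise $C$. For exponential service times and policies without look-ahead, Theorem~\ref{th:network} gives the second statement with $C=2$.

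The twin is a randomised policy, but in the basic polling system it can be replaced by a \emph{timetable}, by which we mean a deterministic periodic schedule. Observe that the mean sojourn time under a timetable does not change when all arrival rates are multiplied by the same factor.

\begin{corollary}\label{co:table}
Suppose that there is one group of servers, that the switch-over times are finite and deterministic, and that there are no further restrictions. Then $L^\circ$ equals the infimum of $L$ over timetables. If, moreover, $N\geqslant2$ and every switch between different queues takes at least $d>0$, then
\begin{equation}\label{eq:ratio}
\frac{L^*}{L^\circ}\geqslant1-\frac{C}{\sqrt{Nd\min_i\lambda_i}}\,.
\end{equation}
\end{corollary}

\begin{proof}
Take a blind policy with $L=L(\pi)<\infty$, and let $X=\sum_ix_i$. There are arbitrarily large $T$ with $\e[X(T)]\leqslant L+1$. For these $T$, some realisation of the schedule satisfies
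\[
\frac1T\int_0^TX(t)\d t+T^{-1/4}X(T)\leqslant L+o(1).
\]
Follow this realisation up to $T$, return to the starting position in bounded time, and repeat. The customers who arrive in a period spend a total expected time of at most $LT+o(T)$ in the system during that period.

It remains to count those carried over from earlier periods. By monotonicity, $K_i(0,t)\leqslant x_i(t)/(\lambda_it)$. Hence $K_i(0,T)\leqslant1/2$ for large $T$, and the mean number present at the start of a period is $O(T^{1/4})$. Each of these customers spends an expected time of at most
\[
\int_0^TK_i(0,t)\d t+O(1)\leqslant\sqrt T+\frac1{\lambda_i\sqrt T}\int_0^Tx_i(t)\d t+O(1)=O(\sqrt T)
\]
in the system during that period. They contribute $o(T)$ in total, which proves the first claim.

A cyclic timetable with sufficiently long visits shows that $L^\circ<\infty$. At any time $t\geqslant Nd$, order the queues by how long they have been unattended. The $k$-th has been unattended for at least $(k-1)d$. Thus $L^\circ\geqslant\frac12N(N-1)d\min_i\lambda_i$, and \eqref{eq:ratio} follows from Theorem~\ref{th:main}.
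\end{proof}

In other words, timetables are asymptotically optimal among all policies when the traffic is high, when the switch-over times are long, or when there are many queues. In each case the convergence is uniform over all service-time distributions.

\section{Comparing a queue with its fluid content}\label{s:proof}
We now prove Theorem~\ref{th:main}. Fix the policy, the queue, the horizon $T$ and a number $\eps\in(0,1)$. Write $\alpha=\eps\lambda$, and cut all visits off at $T$.

The difference $x-y$ comes from the randomness of the arrivals, and $y-Q$ from that of the service times. For the latter we use the quadratic argument behind Kingman's bound~\cite{kingman}: the process $y-Q-\eps x$ drifts downwards, visits shrink it, and the total variance of its noise is of the order of the number of customers. Two difficulties arise. The noise of a visit does not have mean zero, because the controller chooses when to stop. Also, a long visit can preserve a favourable fluctuation for a long time. Both are dealt with in Lemma~\ref{le:visit}.

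\subsection{Estimates that hold under every policy}
Define
\[
Z(t)=\max_{l\geqslant1}\sum_{j\geqslant l:\ s_j\leqslant t}\bigl((1-\eps)q(t-s_j)-\ind{B_{j,0}>t-s_j}\bigr).
\]
The empty sum is included, so $Z(t)\geqslant0$. This variable does not depend on the policy.

\begin{lemma}\label{le:free}
For every $t$, we have $\e[(1-\eps)x(t)-y(t)]\leqslant1/(2\eps)$ and $\e[Z(t)]\leqslant1/(2\eps)$.
\end{lemma}

\begin{proof}
Let $A(s,t)$ be the number of arrivals in $(s,t]$. For $0<w<1$, the set $\{s:K(s,t)>w\}$ is an interval ending at $t$. Integrating over $w$ gives
\begin{equation}\label{eq:arrivals}
(1-\eps)x(t)-y(t)\leqslant\sup_{0\leqslant s\leqslant t}\bigl((1-\eps)\lambda(t-s)-A(s,t)\bigr).
\end{equation}
If $U$ is a Poisson or Bernoulli variable with mean $u$, then
\[
\e\bigl[e^{2\eps((1-\eps)u-U)}\bigr]\leqslant\exp\bigl(u(2\eps-2\eps^2+e^{-2\eps}-1)\bigr)\leqslant1 .
\]
Read backwards from $t$, the process on the right of \eqref{eq:arrivals} has independent increments. So do the sums defining $Z(t)$, given the arrival times. By the maximal inequality for nonnegative supermartingales, each of the two suprema exceeds $z$ with probability at most $e^{-2\eps z}$.
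\end{proof}

The next lemma is an instance of Klass's extension of Wald's equation~\cite{klass}. We include a short proof by Burkholder's method of distribution functions~\cite{burkholder}.

\begin{lemma}\label{le:max}
Let $\tau_1,\ldots,\tau_J$ be independent random variables, and put
\[
S_l(t)=\sum_{j\leqslant l}\bigl(\p[\tau_j>t]-\ind{\tau_j>t}\bigr),\qquad
\eta_n=\max_{l\leqslant n}\,\sup_t|S_l(t)| .
\]
Let $\nu\in\{0,\ldots,J\}$ be such that $\{\nu\geqslant j\}$ is determined by $\tau_1,\ldots,\tau_{j-1}$ and by randomness independent of the whole sequence. Then $\e[\eta_\nu^2]\leqslant C\,\e[\nu]$.
\end{lemma}

\begin{proof}
Let $\sigma_j$ be independent random signs. By symmetrisation,
\[
\e[\sup_tS_n(t)^2]\leqslant4\,\e\Bigl[\sup_t\Bigl(\sum_{j\leqslant n}\sigma_j\ind{\tau_j>t}\Bigr)^2\Bigr]\leqslant16n .
\]
The last step is Doob's inequality, applied after sorting the $\tau_j$. As $\sup_t|S_l(t)|$ is a submartingale in $l$, it follows that $\e[\eta_n^2]\leqslant64n$.

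Let $\delta=1/1152$ and $r>0$. We claim that
\begin{equation}\label{eq:good}
\p[\eta_\nu>3r,\ \nu\leqslant\delta r^2]\leqslant64\delta\,\p[\eta_\nu>r].
\end{equation}
For $r<1$ the left-hand side vanishes. For $r\geqslant1$, let $l$ be the first index with $\eta_l>r$, so that $\eta_l\leqslant2r$. The event $\{\eta_\nu>r\}=\{l\leqslant\nu\}$ is known at step $l$. For the event on the left to occur, the next $\lfloor\delta r^2\rfloor$ terms must produce a partial sum of supremum norm greater than $r$. This has conditional probability at most $64\delta$, which proves \eqref{eq:good}. Multiplying by $2r$ and integrating, we get $\frac19\e[\eta_\nu^2]\leqslant\frac1{18}\e[\eta_\nu^2]+\e[\nu]/\delta$. Since $\eta_\nu\leqslant J$, the lemma follows.
\end{proof}

\subsection{A single visit}
Consider the $k$-th visit, with polling instant $a$ and length $V$. In this subsection we condition on the environment, on all arrival times, on the service times of the other queues, and on the history up to $a$. We measure time from $a$ and imagine that the visit continues indefinitely, with no arrivals after the horizon. The service times used in the visit are then independent copies of $B$, and $V$ is a bounded stopping time for the departure process.

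We call the $n=Q(a)$ customers present at $a$ \emph{old}, and later arrivals \emph{new}. Let $t_j$ be the time at which customer $j$ starts service, so that $t_j=0$ for old customers. Put $K_j(v)=q(v-t_j)$, and let $I_j(v)$ indicate that the service time of $j$ exceeds $v-t_j$. Both equal $1$ for $v\leqslant t_j$. The noise of the visit is
\[
Y(v)=\sum_{j\text{ old}}\bigl(K_j(v)-I_j(v)\bigr),\qquad
\xi(v)=Y(v)+\sum_{j\text{ new}}\bigl(K_j(v)-I_j(v)\bigr).
\]
From the definition of $y$,
\begin{equation}\label{eq:lom}
y(a+v)-Q(a+v)=q(v)\bigl(y(a)-Q(a)\bigr)+\xi(v),\qquad0\leqslant v\leqslant V .
\end{equation}
Let $\nu$ be the number of arrivals during the visit, and define
\[
p=1-q(V),\qquad H=np+\nu .
\]
We shall use twice that, for $c\geqslant0$,
\begin{equation}\label{eq:elementary}
\alpha\int_0^V\bigl(cq(v)-\alpha m(v)\bigr)_+\d v
\leqslant\alpha\int_0^{m(V)}(c-\alpha u)_+\d u
\leqslant c\min\bigl(c,\alpha m(V)\bigr).
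\end{equation}
The first inequality holds because $q\leqslant1$ and $\mathrm dm=q\d v$.

\begin{lemma}\label{le:visit}
There are random variables $M$ and $\zeta$, with $\e[M]=0$, $|M|\leqslant\zeta$ and $\e[\zeta^2]\leqslant C\,\e[H]$, such that
\begin{equation}\label{eq:bias}
\xi(V)\leqslant M+2p\zeta .
\end{equation}
Moreover,
\begin{equation}\label{eq:during}
\alpha\,\e\Bigl[\int_0^V\bigl(Y(v)-2\alpha m(v)\bigr)_+\d v\Bigr]\leqslant C\,\e[H].
\end{equation}
\end{lemma}

The factor $p$ in \eqref{eq:bias} is the important feature. A visit can bias the noise only to the extent that it also shrinks the discrepancy inherited from earlier visits.

\begin{proof}
\emph{Before the median.} Let $v_0>0$ be the smallest $v$ with $q(v)\leqslant1/2$. On $[0,v_0)$ the processes $M_j=1-I_j/K_j$ are independent bounded martingales that start at $0$. For $u<v<v_0$, the conditional variance of $M_j(v)-M_j(u)$ is
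\[
I_j(u)\frac{K_j(u)-K_j(v)}{K_j(u)^2K_j(v)}\leqslant8\bigl(K_j(u)-K_j(v)\bigr).
\]
Define
\[
M=\lim_{v\uparrow v_0}\sum_jM_j(V\wedge v),\qquad
M^*=\sup_{v<v_0}\Bigl|\sum_{j\text{ old}}M_j(V\wedge v)\Bigr| .
\]
We have $\sum_j(1-K_j(V))\leqslant H$. Optional stopping and Doob's inequality therefore give
\[
\e[M]=0,\qquad\e[M^2]\leqslant8\,\e[H],\qquad\e[(M^*)^2]\leqslant32\,\e[H].
\]

\emph{After the median.} The event $\{V\geqslant v_0\}$ is determined strictly before $v_0$. On it $p\geqslant1/2$, so
\begin{equation}\label{eq:median}
n\,\p[V\geqslant v_0]\leqslant2\,\e[H].
\end{equation}
On this event, let $n'$ be the number of old customers present just before $v_0$, and for $v\geqslant v_0$ put
\[
Y'(v)=n'\frac{q(v)}{q(v_0-)}-\sum_{j\text{ old}}I_j(v).
\]
In all other cases put $Y'(v)=0$. The difference $Y(v)-Y'(v)$ equals $q(v)\sum_{j\text{ old}}M_j(v)$ before $v_0$, and $q(v)\sum_{j\text{ old}}M_j(v_0-)$ for $v_0\leqslant v\leqslant V$. Hence
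\begin{equation}\label{eq:split}
|Y(v)-Y'(v)|\leqslant q(v)M^*,\qquad v\leqslant V .
\end{equation}
Given the history before $v_0$, the service times of the $n'$ customers are independent. Lemma~\ref{le:max} and \eqref{eq:median} yield $\e[\sup_vY'(v)^2]\leqslant C\,\e[H]$.

\emph{The end of the visit.} Number the new customers in order of arrival, and let $\tau_j$ be their departure times in the continued visit. Whether the $j$-th of them arrives before the actual visit ends does not depend on its own service time or on those of later arrivals. Thus Lemma~\ref{le:max} gives $\e[\eta_\nu^2]\leqslant C\,\e[H]$. We take
\[
\zeta=|M|+M^*+\sup_v|Y'(v)|+\eta_\nu .
\]
If $V\geqslant v_0$, then $|\xi(V)-M|\leqslant\zeta\leqslant2p\zeta$. If $V<v_0$, then
\[
M-\xi(V)=\sum_j\Bigl(\frac1{K_j(V)}-1\Bigr)\bigl(K_j(V)-I_j(V)\bigr).
\]
The coefficients lie in $[0,2p]$. They are equal for all old customers and nonincreasing along the new ones. Summation by parts bounds the absolute value of the sum by $2p(|Y(V)|+\eta_\nu)\leqslant2p\zeta$. This proves \eqref{eq:bias}.

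\emph{The course of the visit.} By \eqref{eq:split} and \eqref{eq:elementary}, the left-hand side of \eqref{eq:during} is at most
\begin{equation}\label{eq:two}
\e[(M^*)^2]+\alpha\int_0^\infty\e\bigl[(Y'(v)-\alpha m(v))_+\bigr]\d v .
\end{equation}
We may assume that $n\geqslant1$. Condition on the history before $v_0$, on the event $\{V\geqslant v_0\}$. For $v\geqslant v_0$, the variable $Y'(v)$ is the amount by which a binomial variable falls short of its mean, and this mean is at most $2nq(v)$. By Chernoff's bound, $Y'(v)>z$ has conditional probability at most $\exp(-z^2/(4nq(v)))$ for $z>0$. The conditional mean of $(Y'(v)-\alpha m(v))_+$ is therefore at most $Cf(v)$, where
\[
f(v)=\min\Bigl(\sqrt{nq(v)},\ \frac{(nq(v))^2}{(\alpha m(v))^3}\Bigr).
\]
Let $v_1$ be the smallest $v$ with $nq(v)\leqslant(\alpha m(v))^2$, and let $z_1=\alpha m(v_1)>0$. Since $q$ is nonincreasing and $m$ is continuous, $nq\geqslant z_1^2$ before $v_1$ and $nq\leqslant z_1^2$ from $v_1$ on. Consequently,
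\[
\int_0^\infty f(v)\d v\leqslant\int_0^{v_1}\frac{nq(v)}{z_1}\d v+\int_{v_1}^\infty\frac{z_1^2\,nq(v)}{(\alpha m(v))^3}\d v\leqslant\frac n\alpha+\frac n{2\alpha}.
\]
The second term of \eqref{eq:two} is thus at most $Cn\,\p[V\geqslant v_0]$, and \eqref{eq:median} completes the proof.
\end{proof}

\subsection{Adding up the visits}
From now on expectations are unconditional, and quantities of the $k$-th visit carry the index $k$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show that
\begin{equation}\label{eq:budget}
\sum_k\e[H_k]\leqslant3\lambda T .
\end{equation}
Take an old customer of a visit, with service time $B$. Let $U$ be the length that the visit would have if this customer never finished. Given the history at the polling instant, $U$ is independent of $B$. If $B>U$, then $V=U$; otherwise the customer leaves during the visit. The probability of leaving is therefore $\e[1-q(U)]$. Since $p\leqslant\ind{B\leqslant U}+1-q(U)$, the mean of $p$ is at most twice this probability. Hence $\sum_k\e[n_kp_k]$ is at most twice the expected number of departures. As $\sum_k\nu_k$ is at most the number of arrivals, \eqref{eq:budget} follows.

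Let $G=y-Q-\eps x$. For a visit $(a,b]$, put $g=G(a)_+$ and $r=\min(g,\alpha m(V))$. From \eqref{eq:fluid}, \eqref{eq:lom} and \eqref{eq:bias},
\[
G(b)\leqslant(1-p)g+M+2p\zeta-r\leqslant(1-p)(g+M)+3p\zeta-r\leqslant\max(g+M,3\zeta)-r .
\]
We claim that
\begin{equation}\label{eq:drift}
G(b)_+^2+\tfrac12gr\leqslant(g+M)^2+17\zeta^2 .
\end{equation}
If $\zeta\geqslant g/4$, this holds because $\frac12gr\leqslant8\zeta^2$. If $\zeta<g/4$, then $g+M\geqslant\frac34g\geqslant\max(3\zeta,\frac34r)$, and so
\[
G(b)_+^2\leqslant(g+M-\tfrac34r)^2\leqslant(g+M)^2-\tfrac9{16}gr .
\]
Since $M$ has conditional mean zero, \eqref{eq:drift} gives
\[
\e[G(b_k)_+^2]+\tfrac12\e[g_kr_k]\leqslant\e[G(a_k)_+^2]+C\,\e[H_k].
\]
On the set $O$ of times in $[0,T]$ outside visits, $G_+^2$ decreases at rate $2\alpha G_+$. Summing over the visits, and using $G(0)=0$ and \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:sum}
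2\alpha\,\e\Bigl[\int_OG(t)_+\d t\Bigr]+\tfrac12\sum_k\e[g_kr_k]\leqslant C\lambda T .
\end{equation}

Now consider $\Delta=(1-\eps)y-Q-3\eps x$. On $O$ we have $\Delta\leqslant G_+$. During a visit, $x(a+v)\geqslant\lambda m(v)$, and the new customers present in the sum for $y$ are the most recent arrivals. Hence \eqref{eq:fluid} and \eqref{eq:lom} give
\[
\Delta(a+v)\leqslant\bigl(gq(v)-\alpha m(v)\bigr)+\bigl(Y(v)-2\alpha m(v)\bigr)+Z(a+v).
\]
Integrate these three terms using \eqref{eq:elementary}, \eqref{eq:during} and Lemma~\ref{le:free}, respectively. Together with \eqref{eq:budget} and \eqref{eq:sum}, this yields $\e[\int_0^T\Delta(t)\d t]\leqslant CT/\eps$.

Write $\ell=L_i^T(\pi)$ and $\ell^\circ=L_i^T(\pi^\circ)$. By the first part of Lemma~\ref{le:free} and by \eqref{eq:twin},
\[
(1-5\eps)\ell^\circ\leqslant\ell+C/\eps\qquad\text{for all }\eps\in(0,1).
\]
If $\ell^\circ\leqslant1$ there is nothing to prove. Otherwise take $\eps=1/\sqrt{\ell^\circ}$. Then $\ell^\circ\leqslant\ell+C\sqrt{\ell^\circ}$, which implies $\sqrt{\ell^\circ}\leqslant\sqrt\ell+C$.
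\end{proof}

\begin{remark}
Apart from the mean arrival rate, the Poisson assumption was used only to bound \eqref{eq:arrivals}. The same proof applies to any stationary arrival streams, possibly dependent across queues, for which the right-hand side of \eqref{eq:arrivals} has mean at most $\kappa/\eps$ for all $t$ and $\eps$. The constant $C$ is then replaced by $C\sqrt{1+\kappa}$.
\end{remark}

\section{An example}\label{s:example}
A gain of the order allowed by Theorem~\ref{th:main} arises when several schedules are equally good for a blind controller, so that an informed one can choose among them at no cost.

\begin{theorem}\label{th:sharp}
For all positive integers $J$ and $n$, there is a system with $N=3J$ queues, $J$ groups of servers and fixed visit times, for which $L^\circ=10Jn$ and
\[
\sqrt{L^\circ}\geqslant\sqrt{L^*}+\sqrt N/121 .
\]
\end{theorem}

\begin{proof}
Take $J$ independent copies of the following junction. One group of servers attends three queues with arrival rates $2n$, $n$ and $n$. Service times and visit times equal $1$, visits follow each other without delay, and their order is free. A customer then leaves one time unit after the next polling instant of its queue.

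Under a blind policy, a gap of length $k$ between polling instants of queue $i$ produces an expected total wait of $\lambda_ik^2/2$. For integer $k$,
\[
nk^2\geqslant5nk-6n,\qquad\tfrac12nk^2\geqslant\tfrac72nk-6n,
\]
with equality for $k\in\{2,3\}$ and $k\in\{3,4\}$, respectively. One gap ends per time unit. So the mean number waiting at a junction is at least $12n-6n$, and the final unit of service adds $4n$. Equality holds for every concatenation of the tours $(1,2,3)$ and $(1,2,1,3)$. Thus $L^\circ=10Jn$.

An informed controller can count the arrivals $A$ at queue $3$ during the visit to queue $2$, and complete the shorter tour precisely when $A>n$. The twin of this policy attains $L^\circ$. The two policies differ in expected cost only through the counted customers, who wait one unit longer in the longer tour. The difference per tour is
\[
\e[(A-n)\ind{A\leqslant n}]=-n\,\p[A=n]\leqslant-\sqrt n/e .
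\]
Tours last at most $4$, so $L^\circ-L^*\geqslant J\sqrt n/11$. Dividing by $\sqrt{L^\circ}+\sqrt{L^*}\leqslant2\sqrt{10Jn}$ gives the claim.
\end{proof}

\section{Networks of queues}\label{s:networks}
We now let a customer who completes service at queue $i$ join queue $j$ with probability $P_{ij}$, and leave with the remaining probability. We assume that $P^k\to0$. The external arrivals are independent Poisson streams with rates $\lambda=(\lambda_i)$, some of which may vanish. Put
\[
R=(I-P\tr)^{-1},\qquad\gamma=R\lambda,\qquad h=\max_j\frac{(R\gamma)_j}{\gamma_j},
\]
where we discard queues whose throughput $\gamma_j$ is zero. Since $R\gamma=\sum_{k\geqslant0}(k+1)(P\tr)^k\lambda$, the ratio $(R\gamma)_j/\gamma_j$ is the average position that a passage through queue $j$ has in a customer's route. Thus $h=1$ if there is no routing, and in a feed-forward network $h$ is at most the number of queues on the longest route.

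In this section and the next, policies have \emph{no look-ahead}: they may observe the whole past, but no future arrivals or routing decisions. The twin simulates the whole network. We say that visits are \emph{gated} if customers who join a queue during a visit wait for the next one. The controller may still end a gated visit at any moment, and interrupted services are resampled.

\begin{theorem}\label{th:network}
Let $\pi$ be a policy without look-ahead, and let $T>0$. If all service times are exponential, then
\[
\sqrt{L^T(\pi^\circ)}\leqslant\sqrt{L^T(\pi)}+2\sqrt{Nh}.
\]
If all visits are gated and all service times have locally bounded failure rates, the same holds with $4\sqrt{Nh}$ in place of $2\sqrt{Nh}$.
\end{theorem}

The queues can no longer be treated one at a time, because a visit passes a discrepancy on to the next queue instead of removing it. We use the squared distance to a cone that is invariant under every visit. Lyapunov functions of this kind go back to Blackwell~\cite{blackwell}.

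\begin{proof}
In the exponential case, each customer at queue $j$ completes service at a rate $u_j(t)$, which is the service rate during visits and $0$ otherwise. Let $\mathbf e_j$ be the $j$-th unit vector, and define the fluid content by
\[
x'=\lambda-\sum_ju_jx_j(I-P\tr)\mathbf e_j,\qquad x(0)=0 .
\]
Then \eqref{eq:twin} holds for every queue. For $\eps>0$, the vector $G=(1-\eps)x-Q$ has drift
\begin{equation}\label{eq:netdrift}
-\eps\lambda-\sum_ju_jG_j(I-P\tr)\mathbf e_j .
\end{equation}
Use the inner product $\langle w,z\rangle=\sum_iw_iz_i/\gamma_i$, and define
\[
\Psi(G)=\min\{\langle w,w\rangle:\ Rw\geqslant RG\},
\]
where the inequality is componentwise. This is the squared distance from $G$ to the cone $\{z:Rz\leqslant0\}$. Let $w$ be the minimiser. Then $\Psi$ is continuously differentiable with gradient $2w$, and
\begin{equation}\label{eq:smooth}
\Psi(G+z)\leqslant\Psi(G)+2\langle w,z\rangle+\langle z,z\rangle,
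\end{equation}
because $w+z$ is feasible for $G+z$. By the Karush--Kuhn--Tucker conditions, there is a vector $\theta\geqslant0$ with $w_i=\gamma_i(R\tr\theta)_i$, such that $\theta_j>0$ only if the $j$-th constraint is tight. In particular, $w\geqslant0$.

We need two facts. First, the row vector $\mathbf 1\tr(I-P\tr)$ of exit probabilities is nonnegative. Multiplying $Rw\geqslant RG$ by it gives the first inequality in
\begin{equation}\label{eq:total}
\sum_iG_i\leqslant\sum_iw_i=\theta\tr R\gamma\leqslant h\,\theta\tr\gamma=h\,\theta\tr R\lambda=h\langle w,\lambda\rangle .
\end{equation}
Second, $\langle w,(I-P\tr)\mathbf e_j\rangle=\theta_j$. If $\theta_j>0$, the nonnegative vector $z=R(w-G)$ has $z_j=0$. Then $w_j-G_j=z_j-(P\tr z)_j\leqslant0$, so $G_j\geqslant0$. Hence every service term of \eqref{eq:netdrift} has a nonpositive inner product with $w$, whatever the controller does.

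Each jump of $G$ changes at most two coordinates, by one unit each. The expected number of entries to queue $i$ before $T$ is at most $\gamma_iT$, and so is the expected number of exits. The squared norms of the jumps therefore have expected sum at most $2NT$. By Dynkin's formula, \eqref{eq:smooth} and \eqref{eq:total},
\[
0\leqslant\e[\Psi(G(T))]\leqslant-\frac{2\eps}h\,\e\Bigl[\int_0^T\sum_iG_i(t)\d t\Bigr]+2NT .
\]
Writing $\ell=L^T(\pi)$ and $\ell^\circ=L^T(\pi^\circ)$, we get $(1-\eps)\ell^\circ\leqslant\ell+Nh/\eps$. The choice $\eps=\sqrt{Nh/\ell^\circ}$ gives $\ell^\circ\leqslant\ell+2\sqrt{Nh\ell^\circ}$, and the first claim follows.

For gated visits, split each queue into a waiting room followed by a service room. This doubles $N$ and $h$. During a visit, all customers in the service room have the same elapsed service time. Their common completion rate $u_j(t)$ is the failure rate at that age, and it is bounded on $[0,T]$. The argument above did not use the form of $u_j$.

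The only new feature is that at a polling instant the whole content of a waiting room $j$, real and fluid, moves to the service room. This replaces $G$ by $G-G_j(I-P\tr)\mathbf e_j$. Only the $j$-th coordinate of $RG$ changes, and it becomes
\[
(P\tr RG)_j\leqslant(P\tr Rw)_j=(Rw)_j-w_j\leqslant(Rw)_j .
\]
So $w$ remains feasible and $\Psi$ does not increase. The same estimate therefore applies.
\end{proof}

We have not proved a network version for general service times without gating, and we do not know the best possible dependence on $h$.

\section{Repeated service times}\label{s:repeat}
Resampling makes all waiting customers of a queue alike. Suppose instead that each customer has a single service time, and starts it again from the beginning after an interruption. This is the restart model studied for a single task by Asmussen et al.~\cite{asmussen}. A long service now requires a long visit, which delays all other queues. An informed controller makes such a visit when it is needed, whereas a blind controller has to keep making them in case they are.

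\begin{theorem}\label{th:repeat}
Consider $N\geqslant2$ queues with positive Poisson arrival rates and no routing. Suppose that there is one group of servers, that the switch-over times are positive, finite and deterministic, and that there are no further restrictions. Let interrupted services be repeated with the same length.
\begin{enumerate}
\item[(a)] Some policy without look-ahead has $L<\infty$ if and only if $\e[B_i^2]<\infty$ for all $i$.
\item[(b)] Some blind policy has $L<\infty$ if and only if $\int_0^\infty\sqrt{\p[B_i>v]}\d v<\infty$ for all $i$. In that case a cyclic order with independent random visit times suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a queue, with arrival rate $\lambda$ and service time $B$. Class $0$ consists of the customers with $B\leqslant1$, and class $k\geqslant1$ of those with $2^{k-1}<B\leqslant2^k$. Let $p_k$ be the probability of class $k$. The condition in (a) is equivalent to $\sum_k4^kp_k<\infty$. The condition in (b) is equivalent to $\sum_k2^k\sqrt{p_k}<\infty$, since
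\[
\sqrt{p_{k+1}}\leqslant\sqrt{\p[B>2^k]}\leqslant\sum_{j>k}\sqrt{p_j}.
\]

\emph{Necessity.} Take a policy without look-ahead with $L<\infty$, and cut all visits off at $T$. Let $\lambda'$ be the arrival rate of another queue. During a visit of length $V$ to the fixed queue, let $A(v)$ count the arrivals at the other queue since the polling instant. The process $(A(v)-\lambda'v/2)^2$ starts at $0$ and has drift $\lambda'(A(v)-\lambda'v/2+1)$. Optional stopping gives
\[
\e\Bigl[\int_0^V(A(v)+1)\d v\Bigr]\geqslant\tfrac14\lambda'\,\e[V^2].
\]
These $A(v)$ customers are all waiting. Summing over the visits, we get $\e[\sum V^2]\leqslant4T(L^T+1)/\lambda'$.

For $k\geqslant1$, mark each moment at which the elapsed time of a visit is a positive multiple of $2^{k-1}$. Let $n_k$ be the expected number of these marks in $[0,T]$. Since $\sum_{k\geqslant1}4^k\lfloor V/2^{k-1}\rfloor\leqslant8V^2$,
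\begin{equation}\label{eq:marks}
\sum_{k\geqslant1}4^kn_k\leqslant32T(L^T+1)/\lambda' .
\end{equation}
A customer of class $k$ stays at least until the next such mark.

The marks divide $[0,T]$ into intervals, $n_k+1$ on average. If two customers of class $k$ arrive in the same interval, the later one finds the earlier one present. As arrivals are Poisson, the expected number of such pairs is at most $\lambda p_kTL^T$. Applying the Cauchy--Schwarz inequality to the numbers of class-$k$ arrivals in the intervals gives
\[
(\lambda p_kT)^2\leqslant(n_k+1)\,\lambda p_kT\,(1+2L^T).
\]
Insert this into finitely many terms of \eqref{eq:marks} and let $T\to\infty$. The resulting bound does not depend on the number of terms, so $\sum_k4^kp_k<\infty$.

If the policy is blind, an interval of length $s$ produces an expected total wait of at least $\lambda p_ks^2/2$ for class $k$. By convexity,
\[
L^T\geqslant\sum_{k\geqslant1}\frac{\lambda p_kT}{2(n_k+1)} .
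\]
Combining this with \eqref{eq:marks} by the Cauchy--Schwarz inequality, again on finitely many terms and with $T\to\infty$, we obtain
\[
\Bigl(\sum_{k\geqslant1}2^k\sqrt{p_k}\Bigr)^2\leqslant\frac{64L(L+1)}{\lambda\lambda'}<\infty .
\]

\emph{Sufficiency in (b).} Visit the queues cyclically, with independent visit times. At each queue, let the visit last $2^k$ with a probability $w_k$ proportional to $2^{-k}\sqrt{p_k}$. Then $\sum_k4^kw_k<\infty$, so the cycle time has a finite second moment. By Lorden's inequality, the mean time from an arrival to the start of the next cycle is bounded. From then on, a customer of class $k$ leaves no later than in the first cycle with a visit of length $2^k$ to its queue. By Wald's equation, this takes at most $1/w_k$ mean cycle times on average. Since $\sum_{k:p_k>0}p_k/w_k<\infty$, we have $L<\infty$.

\emph{Sufficiency in (a).} Visit the queues cyclically, and end each visit when all customers present at its polling instant have left. Let $D>0$ be the total switch-over time of a cycle. Let $V_n$ be the length of the $n$-th visit, and let $U_n$ be the time to its polling instant from the previous polling instant of the same queue, or from time $0$. Then $U_n\leqslant D+V_{n-1}+\cdots+V_{n-N}$, with $V_j=0$ for $j\leqslant0$.

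Moreover, $V_n^2$ is at most the sum of the squared service times of the customers who joined that queue during $U_n$. With $c=\max_i\lambda_i\e[B_i^2]$, it follows that
\[
\e[V_n^2]\leqslant c\,\e[U_n]\leqslant cD+cN\max_{j<n}\sqrt{\e[V_j^2]} .
\]
By induction, $\e[V_n^2]$ is bounded in $n$. So are $\e[U_n^2]$ and the second moment of the number of these customers. Each of them stays at most $U_n+V_n$, so their expected total sojourn time is bounded in $n$. Every customer who arrives by time $T$ belongs to one of the first $N(T/D+2)$ such groups. Hence $L<\infty$.
\end{proof}

For example, let $\p[B_i>v]=(v\log v)^{-2}$ for large $v$. The condition in (a) holds and that in (b) fails. With repeated service times, an informed controller then attains a finite mean sojourn time at all arrival rates, and no blind controller does. With resampling, the same system satisfies \eqref{eq:ratio}, and the relative gain from information vanishes in high traffic. The third classical rule, under which an interrupted service is resumed where it stopped, is not settled here for general service times.

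\end{document}
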